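# What a Nonzero Drift Determines: Exact Recovery and Catalan Ambiguity in Gaussian Drifting Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for drifting models concern a field that vanishes or is small. We ask whether a nonzero Gaussian drift numerator determines the signed error $p-q$, and with it the exact total-variation (TV) distance. In dimension at least two it does so for a weakly open and dense set of pairs, against all competing pairs of Borel probability measures. In dimension one, pairs with arbitrarily many competitors are dense. For any basis of $m\ge4$ laws, the population observability Gram matrix has rank at least $2m-3$. At that rank a generic field has a Catalan number of complex preimages, and at every larger rank it has exactly one. For Gaussian location bases we determine exactly when every pair, and when almost every pair, is recoverable, and we realize the full Catalan ambiguity by probability distributions. These results give TV confidence intervals that contract to the true distance, including on bases where the singular-value certificate abstains for every probe set.

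## 1 Introduction

A drifting generator moves its samples along a vector field built from a target law $p$ and a model law $q$ (Deng et al., 2026). Andersson and Molén (2026) use the unnormalized numerator $V_{p,q}$ of this field as a measuring instrument. If $p$ and $q$ have coefficients $a,b$ in a basis of size $m$, its values at probes $X$ satisfy

$$\operatorname{vec}(V_X)=Mc,\qquad c=a\wedge b. \tag{1}$$

They invert (1) through the smallest singular value of $M$ and obtain an upper confidence bound for $\mathrm{TV}(p,q)$. This requires rank $\binom m2$, which grids and other symmetric bases never attain.

A trained generator will usually have some residual drift, and one would like to know how much of its error that drift records. We therefore ask:

> If two pairs of distributions have the same drift numerator, must they have the same difference $p-q$?

The answer can be no. Let $\phi_1,\dots,\phi_4$ be Gaussians of variance $1/4$ centered at $0,1,2,3$, use bandwidth $\tau=2$, and put $\lambda=3e^{-8/5}$. The pairs

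$$(\phi_1,\ \phi_4)\qquad\text{and}\qquad\big(\phi_2,\ (1-\lambda)\phi_2+\lambda\phi_3\big) \tag{2}$$

have identical numerators at every point. Their TV distances are about $0.997$ and $0.414$.

We write the numerator as a Wronskian, study the fibers of the resulting map, and then return to noisy observations. This gives three groups of results.

1. **Recovery without a model class.** For $d\ge2$, one transversal common complex zero of the smoothed laws suffices to determine $p-q$. This condition is weakly open and dense (Theorem 4.1). For $d=1$, no nonempty open set of pairs is recoverable (Corollary 6.4).

2. **A rank threshold for every finite basis.** Almost every pair is recoverable once the Gram rank reaches $2m-2$. The only smaller possible rank is $2m-3$, where the generic complex fiber has Catalan size (Theorem 5.1). For Gaussian location bases, Theorems 6.1 and 6.2 give exact conditions on the means.

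3. **Certificates without asymptotic slack.** For almost every pair in a basis of rank at least $2m-2$, a set of $2m-2$ random probes gives a TV confidence interval of length $O(n^{-1/2})$. A consistent version needs no finite basis (Theorem 7.1).

All results concern the Gaussian kernel and the unnormalized numerator.

## 2 Related Work

**Drifting fields and identifiability.** A vanishing Gaussian field forces $p=q$ (Cao et al., 2026; Kazanskii et al., 2026). Lee and Chun (2026) extend this to Laplace and Matérn kernels and bound the error when the field is small. Andersson and Molén (2026, Section 4.5) point out that pairwise injectivity on feasible mismatches is a separate property, but do not analyze it. Their Proposition C.2 shows that the null direction of the basis in (2) is not itself a feasible mismatch. By (2), it is nevertheless a difference of two feasible mismatches.

| Work | Field values | Hypothesis | Conclusion |
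|---|---|---|---|
| Lee and Chun | zero or small | Borel laws; tail control for stability | equality or an error bound |
| Andersson and Molén | arbitrary | finite basis of rank $\binom m2$ | TV upper bound |
| Theorem 4.1 | nonzero | open dense set of Borel pairs, $d\ge2$ | $p-q$ exactly |
| Theorem 5.1 | generic | finite basis of rank $\ge2m-2$ | $p-q$ exactly |

**Wronski maps.** For pairs of polynomials, the Wronski map has Catalan degree (Goldberg, 1991). Eremenko and Gabrielov (2002a,b) study its real fibers, and Karp and Purbhoo (2023) its positive ones. Our Lemma 6.3 adapts the ballot-sequence degeneration of Eremenko and Gabrielov. The double transitivity in Lemma 5.2 is also known; Liao and Rybnikov (2025) prove much more. We include a short proof of the case needed here.

For general function spaces, Huang, Sottile and Zelenko (2017) ask when the Wronski map is a nontrivial cover of its image. They characterize the case in which an automorphism of the Grassmannian preserves the fibers. Theorem 5.1 gives a complete criterion for two-dimensional subspaces, which to our knowledge is new. The lower bound $2m-3$ is familiar from Gaussian–Wahl maps (Ciliberto and Miranda, 1992) and from restricted sumsets, where its equality case is classical (Nathanson, 1996).

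**Structured inverse problems.** Fourier phase retrieval shows a similar contrast between one and several dimensions (Hayes, 1982; Grohs et al., 2020). The local step in Theorem 4.1 rests on the standard fact that a Liouville form determines its Euler vector field. The probe counts in Section 7 use the usual dimension argument of algebraic compressed sensing (Breiding et al., 2023).

## 3 Preliminaries

### 3.1 Drift numerators and twins

Fix $\tau>0$ and let $k(x,y)=e^{-\|x-y\|^2/\tau}$. For Borel probability measures $p,q$ on $\mathbb R^d$, set

$$V_{p,q}(x)=\iint k(x,y)\,k(x,y')\,(y-y')\,p(dy)\,q(dy').$$

The integrand is bounded, so no moment assumption is needed.

**Definition 3.1 (Twin).** A pair $(\tilde p,\tilde q)$ of probability measures is a *twin* of $(p,q)$ if $V_{\tilde p,\tilde q}=V_{p,q}$ on $\mathbb R^d$ and $\tilde p-\tilde q\ne p-q$.

Adding the same multiple of $p-q$ to both laws leaves the numerator unchanged. Thus $p-q$ is the most that one can hope to recover in general.

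### 3.2 The Wronskian form

For a finite complex measure $\mu$, define the entire function

$$F_\mu(z)=\int \exp\!\Big(\frac{2\langle z,y\rangle-\|y\|^2}{\tau}\Big)\,\mu(dy),\qquad z\in\mathbb C^d,$$

where $\langle\cdot,\cdot\rangle$ is bilinear. Fourier uniqueness makes $\mu\mapsto F_\mu$ injective. Differentiation gives

$$V_{p,q}(x)=-\frac\tau2\,e^{-2\|x\|^2/\tau}\,\big(F_p\nabla F_q-F_q\nabla F_p\big)(x).$$

Knowing $V_{p,q}$ on any nonempty open set is therefore equivalent to knowing the holomorphic one-form

$$\mathcal W(p\wedge q):=F_p\,\mathrm dF_q-F_q\,\mathrm dF_p .$$

We extend $\mathcal W$ linearly to bivectors of measures.

**Lemma 3.2.** Suppose $V_{\tilde p,\tilde q}=V_{p,q}$. Then $\tilde p-\tilde q=p-q$ if and only if $\tilde p\wedge\tilde q=p\wedge q$.

*Proof.* The linear map $\mu\wedge\mu'\mapsto\mu'(\mathbb R^d)\mu-\mu(\mathbb R^d)\mu'$ sends $p\wedge q$ to $p-q$. This proves one direction.

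If the differences agree, then $p\wedge q-\tilde p\wedge\tilde q=(p-\tilde p)\wedge(q-p)$, and this bivector has zero Wronskian. Entire functions with $F\,\mathrm dG=G\,\mathrm dF$ are linearly dependent, so the bivector is zero. ∎

### 3.3 Finite bases

A *basis* consists of linearly independent probability measures $\phi_1,\dots,\phi_m$. A pair *in the basis* has the form $p=\sum a_i\phi_i$, $q=\sum b_i\phi_i$, with $a,b$ in the probability simplex $\Delta$. Its mismatch $c=a\wedge b$ has entries $c_{ij}=a_ib_j-a_jb_i$.

Regard $\mathcal W$ as a linear map on $\Lambda^2\mathbb C^m$, and let $\rho$ be its rank. Let $\Gamma(\nu)$ be the Gram matrix of the fields $V_{\phi_i,\phi_j}$, $i<j$, in $L^2(\nu)$. By analyticity,

$$\rho=\operatorname{rank}\Gamma(\nu)\quad\text{for every absolutely continuous probe law }\nu .$$

If $\rho<\binom m2$, the matrix $M$ in (1) is noninjective for every probe set.

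"Almost every" refers to Lebesgue measure on $\Delta^2$. Suppose a subset of $\mathbb C^m\times\mathbb C^m$ lies in a hypersurface and is invariant under separate positive rescalings of $a$ and $b$. Then it meets $\Delta^2$ in a null set, since otherwise it would have positive measure in $\mathbb R^{2m}$.

Let $\mathcal D=\{a\wedge b:a,b\in\mathbb C^m\}$. Its projectivization is the Grassmannian $\mathbb G$ of two-planes. It is smooth and irreducible, of dimension $2m-4$ and degree $C_{m-2}$, where $C_k=\frac1{k+1}\binom{2k}k$. We use the following standard fact about linear projections (see Harris, 1992).

**(P)** Suppose a linear map $J:\Lambda^2\mathbb C^m\to\mathbb C^{2m-3}$ has no zero on $\mathcal D\setminus\{0\}$. Then it induces a finite surjection $\mathbb G\to\mathbb P^{2m-4}$ whose fibers have at most $C_{m-2}$ points. The set $U$ over which there are exactly $C_{m-2}$ is nonempty and Zariski open, and the map is an unramified covering over $U$.

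### 3.4 Gaussian location bases

A *Gaussian basis* has $\phi_i=\mathcal N(\theta_i,\sigma^2I)$ with distinct means. We allow $\sigma=0$, which gives point masses. Put $v=\sigma^2+\tau/2$ and $w_i=e^{-\|\theta_i\|^2/(2v)}$. Gaussian convolution gives $F_{\phi_i}(z)=g(z)\,w_i\,e^{\langle\theta_i,z\rangle/v}$, with $g$ zero-free and independent of $i$. Hence

$$\mathcal Wc=\frac{g^2}{v}\sum_{i<j}c_{ij}\,w_iw_j\,e^{\langle\theta_i+\theta_j,z\rangle/v}\,\langle\theta_j-\theta_i,\mathrm dz\rangle. \tag{3}$$

This is the closed form in Lemma D.3 of Andersson and Molén (2026).

## 4 Recovery Without a Finite Basis

Call $(p,q)$ *transversal* if there is a point $z_0\in\mathbb C^d$ at which $F_p$ and $F_q$ both vanish and have linearly independent differentials.

**Theorem 4.1 (Model-free recovery).** Let $d\ge2$.

(a) A transversal pair has no twin. Moreover, with $\omega=\mathcal W(p\wedge q)$, the entire solutions of the linear equation

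$$2\,\mathrm dF\wedge\omega=F\,\mathrm d\omega \tag{4}$$

are exactly the linear combinations of $F_p$ and $F_q$.

(b) Transversal pairs are open and dense among all pairs of Borel probability measures, in the weak topology.

*Proof of (a).* Suppose $\omega=F\,\mathrm dG-G\,\mathrm dF$ for entire $F,G$. Then

$$\mathrm d\omega=2\,\mathrm dF\wedge\mathrm dG,\qquad \mathrm dF\wedge\omega=F\,\mathrm dF\wedge\mathrm dG,\qquad \mathrm dG\wedge\omega=G\,\mathrm dF\wedge\mathrm dG.$$

So both members of any pair with Wronskian $\omega$ solve (4).

Choose holomorphic coordinates $u_1,\dots,u_d$ centered at $z_0$, with $u_1=F_p$ and $u_2=F_q$. Then $\omega=u_1\mathrm du_2-u_2\mathrm du_1$, and (4) becomes

$$(u_1\partial_1F+u_2\partial_2F-F)\,\mathrm du_1\wedge\mathrm du_2+\sum_{j\ge3}\partial_jF\;\mathrm du_j\wedge\omega=0 .$$

Thus $F$ depends locally only on $u_1,u_2$ and satisfies $u_1\partial_1F+u_2\partial_2F=F$. Its Taylor series at $z_0$ can contain only terms of degree one. By the identity theorem, $F\in\operatorname{span}\{F_p,F_q\}$ on all of $\mathbb C^d$.

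If $(\tilde p,\tilde q)$ has the same numerator, it follows that $\tilde p\wedge\tilde q=\lambda\,p\wedge q$ for a scalar $\lambda$. Since $\omega\ne0$, we have $\lambda=1$. Now apply Lemma 3.2. ∎

Part (b) is proved in Appendix A.1.

**Corollary 4.2 (Both laws).** If a transversal pair is mutually singular, its numerator determines $p$ and $q$ separately.

*Proof.* Any pair with the same numerator has $\tilde p-\tilde q=p-q$. Then $\tilde p\ge(p-q)_+=p$, and both have mass one. ∎

**Corollary 4.3 (Lattice mixtures).** Suppose the means of a Gaussian basis lie in a lattice and are not collinear. Then almost every pair in the basis is transversal, and so has no twin even outside the basis.

*Proof.* Remove the factor $g$ and pass to exponential coordinates. The $F_{\phi_i}$ become positive multiples of Laurent monomials $t^{\alpha_i}$ on $(\mathbb C^*)^d$.

Let $S\subset\mathbb C^{2m}$ consist of the coefficient pairs with a transversal common zero. It is constructible by Chevalley's theorem, and Euclidean open by the implicit function theorem. It is nonempty: if $\alpha_1,\alpha_2,\alpha_3$ are not collinear, take $t^{\alpha_2}-t^{\alpha_1}$ and $t^{\alpha_3}-t^{\alpha_1}$ at $t=(1,\dots,1)$.

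The complement of $S$ therefore lies in a hypersurface. It is invariant under separate rescalings, so Section 3.3 applies. ∎

**Remark 4.4 (Normalization).** The normalized field is $\frac\tau2\nabla\log(F_p/F_q)$. It is unchanged when both transforms are multiplied by $e^{\langle h,z\rangle}$, $h\in\mathbb R^d$. For compactly supported laws this operation translates and reweights both measures. The normalized field thus does not even locate their supports.

## 5 A Rank Threshold for Arbitrary Bases

If $m\le3$, every bivector is decomposable, so $\mathcal W$ is injective. We treat the remaining case.

**Theorem 5.1 (One or Catalan).** Consider any basis of $m\ge4$ probability measures on $\mathbb R^d$, $d\ge1$. Then $\rho\ge2m-3$. There is a proper algebraic subcone $\mathcal E\subset\mathcal D$ such that, for every $c\in\mathcal D\setminus\mathcal E$, the map $\mathcal W$ is injective on the tangent space $T_c\mathcal D$ and

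$$\#\{\tilde c\in\mathcal D:\mathcal W\tilde c=\mathcal Wc\}=\begin{cases}1,&\rho\ge2m-2,\\[2pt] C_{m-2},&\rho=2m-3.\end{cases}$$

In particular, if $\rho\ge2m-2$, almost every pair in the basis has no twin in the basis.

The proof compares the given basis with polynomials. Let $J_0(f\wedge h)=fh'-hf'$ on polynomials of degree less than $m$. This map satisfies the hypothesis of (P).

**Lemma 5.2 (Double transitivity).** The monodromy of the covering induced by $J_0$ is transitive on ordered pairs of distinct points in a fiber.

A proof appears in Appendix A.2.

*Proof of Theorem 5.1.*

*Step 1 (a finite projection through which the field factors).* Choose $z_1,\dots,z_m$ with $\det[F_{\phi_i}(z_j)]\ne0$, and a polynomial curve $\gamma:\mathbb C\to\mathbb C^d$ through these points. The entire functions $F_{\phi_i}\circ\gamma$ are linearly independent, so their $m\times m$ Wronskian determinant is nonzero somewhere. Shift the parameter so that this happens at $t=0$. Their span then has a basis

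$$f_j(t)=t^j+O(t^m),\qquad 0\le j<m .$$

Let $J(f\wedge h)$ be the Taylor polynomial of degree $2m-4$ of $fh'-hf'$. Then $Jc$ is a linear function of $\mathcal Wc$, obtained by pulling back along $\gamma$ and truncating.

Every two-plane has a basis with vanishing orders $i<j\le m-1$ at zero. Its Wronskian has order exactly $i+j-1\le2m-4$. Hence (P) applies to $J$. In particular $J$ is onto, so $\rho\ge2m-3$.

*Step 2 (its monodromy is doubly transitive).* For $\epsilon\ne0$, define $J_\epsilon$ in the same way from the basis $\epsilon^{-j}f_j(\epsilon t)$. As a matrix, $J_\epsilon$ differs from $J$ by invertible diagonal changes of coordinates in $\mathbb C^m$ and in the target. The two coverings are therefore isomorphic. Also $J_\epsilon\to J_0$ as $\epsilon\to0$.

Choose finitely many loops that generate the monodromy group of $J_0$. Along their lifts, $J_0$ is a local biholomorphism. By compactness and the implicit function theorem, for small $\epsilon$ each lift has a unique nearby lift under $J_\epsilon$. These $C_{m-2}$ lifts remain disjoint, so by (P) they exhaust the fibers. They induce the same permutations as before. By Lemma 5.2, the monodromy of $J$ is doubly transitive.

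Let $U$ be the set in (P) for $J$. Let $Z$ consist of the ordered pairs of distinct points of $\mathbb G$ in a common fiber over $U$. Then $Z$ is smooth and connected, hence irreducible, of dimension $2m-4$.

*Step 3 (the full field separates generic sheets or none).* Let $Z'\subset Z$ be the Zariski-closed subset on which $\mathcal Wc$ and $\mathcal W\tilde c$ are proportional. We claim that $Z'=Z$ forces $\rho=2m-3$.

Suppose $Z'=Z$. Take $y\ne0$ with $[y]\in U$. All $c\in\mathcal D$ with $Jc=y$ have proportional images under $\mathcal W$. These images are equal, because $Jc$ is a linear function of $\mathcal Wc$. Their common value $\Lambda(y)$ is holomorphic in $y$ and lies in a space of dimension $\rho$.

Since $\|Jc\|$ is bounded below on the unit sphere of $\mathcal D$, we have $\|\Lambda(y)\|\le K\|y\|$ for some $K$. Riemann's extension theorem extends $\Lambda$ to $\mathbb C^{2m-3}$, and Liouville's theorem makes it linear. Thus $\mathcal W=\Lambda J$ on a dense subset of $\mathcal D$. As $\mathcal D$ spans $\Lambda^2\mathbb C^m$, the claim follows.

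*Step 4 (conclusion).* Place in $\mathcal E$ the origin and the cone over the planes that do not lie above $U$. Off this set, $J$ is injective on $T_c\mathcal D$, and hence so is $\mathcal W$.

If $\rho=2m-3$, then $J$ and $\mathcal W$ have the same kernel, and (P) gives the count $C_{m-2}$.

If $\rho\ge2m-2$, then $\dim Z'<2m-4$ by Step 3 and irreducibility. Add to $\mathcal E$ the cone over the closure of the first projection of $Z'$. For $c\notin\mathcal E$, the equation $\mathcal W\tilde c=\mathcal Wc$ now forces $[\tilde c]=[c]$, and then $\tilde c=c$. The final assertion follows from Section 3.3 and Lemma 3.2. ∎

## 6 Twins in Gaussian Location Bases

### 6.1 Recovery of every pair

A *symmetric quadruple* consists of four distinct collinear means with $\theta_i+\theta_l=\theta_j+\theta_k$.

**Theorem 6.1.** For a Gaussian basis, the following are equivalent.

(i) No pair in the basis has a twin in the basis.

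(ii) The means contain no symmetric quadruple.

(iii) The kernel of $\mathcal W$ contains no nonzero skew matrix of rank at most four.

*Proof.* (iii) implies (i) by Lemma 3.2, because a difference of two mismatches has rank at most four.

To prove that (i) implies (ii), label a symmetric quadruple $1,2,3,4$ in order along its line. By (3),

$$\mathcal W(e_1\wedge e_4)=\lambda\,\mathcal W(e_2\wedge e_3),\qquad \lambda=\frac{w_1w_4\|\theta_4-\theta_1\|}{w_2w_3\|\theta_3-\theta_2\|}.$$

For $0<s\le\min\{1,1/\lambda\}$, the pairs

$$\big(\phi_1,\ (1-s)\phi_1+s\phi_4\big),\qquad\big(\phi_2,\ (1-\lambda s)\phi_2+\lambda s\,\phi_3\big)$$

are twins. Example (2) is the case $s=1$, $v=5/4$.

To prove that (ii) implies (iii), let $A\ne0$ lie in the kernel and have rank at most four. Choose $u\in\mathbb R^d$ that separates the distinct sums $\theta_i+\theta_j$. Among sums with $A_{ij}\neq0$, let $\bar s$ maximize the inner product with $u$. With $D_t=\operatorname{diag}(e^{t\langle u,\theta_i\rangle})$, the limit

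$$A_*=\lim_{t\to\infty}e^{-t\langle u,\bar s\rangle}D_tAD_t$$

retains exactly the entries with $\theta_i+\theta_j=\bar s$. It has rank at most four.

Distinct index pairs with the same sum are disjoint. The rank of $A_*$ is therefore twice the number of retained pairs, so there are at most two. Independence of the exponentials in (3) gives

$$\sum_{i<j:\ \theta_i+\theta_j=\bar s}A_{ij}\,w_iw_j\,(\theta_j-\theta_i)=0 .$$

A single term cannot vanish. Hence there are two parallel chords with a common midpoint, and their endpoints form a symmetric quadruple. ∎

The theorem applies, for instance, to the vertices of any convex polytope. For a regular hexagon or a three-dimensional cube, the long diagonals share a midpoint and are linearly dependent. Every observation matrix is then singular, yet the numerator determines $p-q$ for every pair in the basis.

### 6.2 Recovery of almost every pair

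For $m\ge4$, call a Gaussian basis *exceptional* if its means are equally spaced on a line, or if $m=4$ and they form a symmetric quadruple. We say that a field *has $K$ explanations* if the pairs in the basis that produce it have $K$ distinct differences $p-q$.

**Theorem 6.2.** Consider a Gaussian basis with $m\ge4$.

(a) If it is not exceptional, almost every pair in the basis has no twin in the basis.

(b) If it is exceptional, there is a nonempty open set of pairs whose fields have exactly $C_{m-2}$ explanations.

Theorem 5.1 counts complex bivectors. For part (b), all of them must come from probability vectors. The next lemma, proved in Appendix A.3, arranges this.

**Lemma 6.3 (Feasible branching).** Order an exceptional basis along its line, and let $2\le m_0<m$. For almost every pair $(a^0,b^0)$ of probability vectors on the first $m_0$ components, every neighborhood of $(a^0,b^0)$ in $\Delta^2$ contains a nonempty open set of pairs whose fields have at least $C_{m-m_0}$ explanations.

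*Proof of Theorem 6.2.* By (3),

$$\rho=\sum_s\dim\operatorname{span}\{\theta_j-\theta_i:\ i<j,\ \theta_i+\theta_j=s\}. \tag{5}$$

Exceptional bases have $\rho=2m-3$. We show that no other Gaussian basis does.

Order the means by a generic linear functional. A *chain* is a sequence of index pairs $i<j$ in which each step raises one index by one. A chain from $(1,2)$ to $(m-1,m)$ lists $2m-3$ sums, strictly increasing under the functional. Every pair $(i,j)$ lies on such a chain, in position $i+j-2$.

If $\rho=2m-3$, each such chain lists all the sums. Thus $\theta_i+\theta_j$ depends only on $i+j$. The gaps $h_i=\theta_{i+1}-\theta_i$ then satisfy $h_i=h_j$ whenever $j\ge i+2$.

For $m\ge5$, these relations connect all indices $1,\dots,m-1$, so all gaps are equal. For $m=4$, they give $\theta_1+\theta_4=\theta_2+\theta_3$, and (5) forces the two chords to be parallel. In both cases the basis is exceptional.

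Theorem 5.1 now gives (a). For (b), apply Lemma 6.3 with $m_0=2$, and remove the closed null set of pairs with mismatch in $\mathcal E$. Theorem 5.1 supplies the matching upper bound. ∎

**Corollary 6.4 (Dense ambiguity on the line).** Let $d=1$ and $K\ge1$. The pairs that have at least $K$ twins with distinct differences are weakly dense among all pairs of probability measures.

*Proof.* Approximate both laws by generic positive weights on a common grid of $m_0$ equally spaced points. Extend the grid to $m$ points with $C_{m-m_0}>K$, and apply Lemma 6.3 with $\sigma=0$. ∎

## 7 Finite-Observation Certification

Fix $N$ probes, and let $\widehat V_X$ average the interaction over $n$ independent held-out pairs from $p\otimes q$. Lemma 5.3(b) of Andersson and Molén (2026) states that, with probability at least $1-\delta$,

$$\|\widehat V_X-V_X(p,q)\|_F\le\varepsilon_n:=\sqrt{\frac{N\tau}{en}}\Big(1+\sqrt{2\log(1/\delta)}\Big). \tag{6}$$

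Its proof uses only the bound $\sqrt{\tau/e}$ on the interaction, so it holds for all Borel laws.

Suppose $p,q$ belong to a declared class $\mathcal K$. Let $I_n$ be the smallest closed interval containing

$$\big\{\mathrm{TV}(p',q'):\ p',q'\in\mathcal K,\ \|\widehat V_X-V_X(p',q')\|_F\le\varepsilon_n\big\}.$$

On the event (6), $I_n$ contains $\mathrm{TV}(p,q)$. It also contains the distance of every twin in $\mathcal K$. The following theorem bounds its length when twins are absent.

**Theorem 7.1 (Contracting TV intervals).** The bounds below hold on the event (6). Random probes are drawn independently from an absolutely continuous law.

(a) Let $\mathcal K$ be compact in TV, and suppose $(p,q)$ has no twin in $\mathcal K$. Use the first $N_n$ points of a sequence dense in a nonempty open set, where $N_n\to\infty$ and $N_n/n\to0$. Then $|I_n|$ is bounded by a deterministic sequence tending to zero.

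(b) Let $\mathcal K$ be the mixtures of a basis with $\rho\ge2m-2$, and use $2m-2$ random probes. For almost every pair, almost surely in the probes, there is a finite $K$ with $|I_n|\le K\varepsilon_n$ for all $n$.

(c) Let $\mathcal K$ be the mixtures of a Gaussian basis with $m\ge4$ and no symmetric quadruple, and use $4m-10$ random probes. Almost surely, a single finite $K$ gives $|I_n|\le K\varepsilon_n$ for all pairs and all $n$.

*Proof.* On (6), the sampled field of each retained pair is within $2\varepsilon_n$ of the true one.

(a) Take the supremum of $|\mathrm{TV}(p',q')-\mathrm{TV}(p,q)|$ over all pairs in $\mathcal K$ with this property. If it does not tend to zero, compactness gives a limiting pair with a different TV distance and the same field at every probe. By continuity and analyticity, that pair is a twin.

For (b) and (c), note that $a_i-b_i=\sum_jc_{ij}$. Hence

$$|\mathrm{TV}(p',q')-\mathrm{TV}(p,q)|\le\sum_{i<j}|c'_{ij}-c_{ij}|.$$

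It suffices to bound $\|c'-c\|$ by a multiple of $\|M(c'-c)\|$.

(b) Fix $c\notin\mathcal E$. Let $S_\ell$ consist of the points of $\mathcal D\setminus\{c\}$ whose fields agree with that of $c$ at the first $\ell$ probes. Choose a point in each irreducible component of $S_\ell$. By Theorem 5.1 and analyticity, its field almost surely differs from that of $c$ at the next probe. Thus each probe lowers the dimension. Since $\dim S_0=2m-3$, the set $S_{2m-2}$ is empty.

The same argument on the linear space $T_c\mathcal D$ shows that $M$ is injective there. Tangent injectivity bounds $\|M(c'-c)\|/\|c'-c\|$ below near the smooth point $c$. Compactness of the feasible set and $S_{2m-2}=\varnothing$ bound it below elsewhere.

(c) Skew matrices of rank at most four form a projective variety of dimension $4(m-4)+5=4m-11$. By Theorem 6.1 it misses the kernel of $\mathcal W$. As in (b), each probe almost surely lowers the dimension of its intersection with $\ker M$, so $4m-10$ probes make that intersection empty. Compactness gives $\|A\|\le K'\|MA\|$ for every such matrix. Take $A=c'-c$. ∎

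**Example 7.2 (Grids).** Let the means form an $L\times L$ planar grid with $L\ge3$. By (5), $\rho<\min\{8m,\binom m2\}$, so the singular-value audit abstains for every probe set. The basis is not exceptional, and part (b) gives an interval of length $O(n^{-1/2})$ for almost every pair.

**Example 7.3 (Arbitrary mixing laws).** Let $d\ge2$ and $\sigma>0$. Let $\mathcal K$ consist of all Gaussian location mixtures whose mixing law is supported in a fixed closed ball. This class is compact in TV. Approximating the mixing laws on fine lattices and applying Corollary 4.3 shows that transversal pairs are dense in $\mathcal K^2$. They are open by Theorem 4.1. Part (a) therefore applies on an open dense set, without a finite basis or residual radii.

## 8 Limitations and Discussion

Ambient rank deficiency usually does not destroy the information in the drift numerator. Among Gaussian location bases, twins require a collinear symmetric quadruple, and they occupy a set of positive measure only for the exceptional bases.

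The constants in Theorem 7.1 are not explicit, and in part (b) they may deteriorate near $\mathcal E$. Coverage does not require knowing them, but computing $I_n$ is a nonconvex problem for which we give no efficient algorithm. Equation (4) is linear, although its use involves analytic continuation.

For a non-Gaussian basis of rank $2m-3$, we count complex preimages without determining how many are feasible. The twins constructed for Corollary 6.4 lie close to one another, unlike those in (2). We also do not classify all nontransversal pairs. Finally, the Laplace numerator does not have the Wronskian form used here, and its fibers remain to be described.

## A Deferred Proofs

### A.1 Openness and density of transversal pairs

*Proof of Theorem 4.1(b).* The integrand defining $F_\mu(z)$ is continuous in $y$ and bounded by $e^{\|\operatorname{Re}z\|^2/\tau}$. Weak convergence of probability measures therefore gives pointwise and locally bounded convergence of their transforms. By Montel's theorem, the convergence is locally uniform, together with all derivatives. A zero at which $(F_p,F_q)$ is a submersion persists under such perturbations. This proves openness.

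For density we may assume that $p,q$ have Lebesgue densities. For $L\in2\pi\mathbb N$, put $z_L=\mathrm i\tau Le_1/2$ and

$$j_L(\mu):=\Big(F_\mu(z_L),\ \frac\tau2\nabla F_\mu(z_L)\Big)=\int e^{\mathrm iLy_1}e^{-\|y\|^2/\tau}(1,y)\,\mu(dy)\in\mathbb C^{d+1}.$$

The Riemann–Lebesgue lemma gives $j_L(p),j_L(q)\to0$ as $L\to\infty$.

Consider the points $y+\frac{\pi\ell}{2L}e_1$, where $y\in\{0,e_1,\dots,e_d\}$ and $\ell\in\{0,1,2,3\}$. The values of $j_L$ on their point masses converge to $\mathrm i^\ell e^{-\|y\|^2/\tau}(1,y)$. These limits consist of a real basis of $\mathbb C^{d+1}$ and its negatives. Hence there is $r_0>0$ such that, for all large $L$, every vector of norm at most $r_0$ equals $j_L(\mu)$ for some probability measure $\mu$.

Fix $\eta\in(0,1)$. For large $L$, choose probability measures $\mu_1,\mu_2$ with

$$j_L(\mu_1)=\frac{r_0}2(0,e_1)-\frac{1-\eta}{\eta}j_L(p),\qquad j_L(\mu_2)=\frac{r_0}2(0,e_2)-\frac{1-\eta}{\eta}j_L(q).$$

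The pair $\big((1-\eta)p+\eta\mu_1,\ (1-\eta)q+\eta\mu_2\big)$ is transversal at $z_L$. Each law has moved by at most $\eta$ in TV. ∎

### A.2 Monodromy of the polynomial Wronskian

*Proof of Lemma 5.2.* Put $D=m-1\ge3$, and note that $J_0(t^i\wedge t^j)=(j-i)t^{i+j-1}$. Let $\bar Z\subset\mathbb G\times\mathbb G$ consist of the pairs of planes with proportional Wronskians. Let $Z\subset\bar Z$ consist of the pairs of distinct planes above $U$. We must show that $Z$ is connected.

*Step 1 (a special fiber).* The planes with Wronskian proportional to $t^{D-1}$ are

$$H_i=\operatorname{span}\{t^i,t^{D-i}\},\qquad0\le i<D/2 .$$

Indeed, let such a plane have vanishing orders $i<j$ at zero and degrees $i'<j'$. Then $i\le i'$, $j\le j'$, and $i+j=D=i'+j'$. So $i=i'$ and $j=j'$. Its element of degree $i$ and its element of order $j$ are then monomials.

The space $T_{1\wedge t^D}\mathcal D$ is spanned by the bivectors $1\wedge t^j$ and $t^j\wedge t^D$. Their Wronskians span all polynomials of degree at most $2D-2$. Thus $J_0$ is a local biholomorphism at $H_0$.

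Near $(H_0,H_i)$, the set $\bar Z$ is consequently a graph over the second factor. Each point $(H_0,H_i)$ therefore lies on exactly one irreducible component of $\bar Z$. For $i=0$, this component is the diagonal.

*Step 2 (every component meets this fiber).* The closure of a connected component of $Z$ is a nondiagonal irreducible component of $\bar Z$. Its first projection is closed and has full dimension, so it is all of $\mathbb G$. The closure therefore contains $(H_0,H_i)$ for some $i\ge1$. It remains to show that all these points lie on one component.

*Step 3 (joining consecutive points).* When $L_i:=D-2i-1\ge2$, define

$$c_i(s,r)=\frac{s}{L_i}\big(t^i\wedge t^{D-i-1}+t^{i+1}\wedge t^{D-i}\big)+\frac{1+r}{2(L_i+1)}\,t^i\wedge t^{D-i}+\frac{1-r}{2(L_i-1)}\,t^{i+1}\wedge t^{D-i-1}.$$

Its Wronskian is $st^{D-2}+t^{D-1}+st^D$, independently of $i$ and $r$. By the Plücker relation, it is decomposable exactly when

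$$r^2=1-\kappa_is^2,\qquad\kappa_i=4(1-L_i^{-2})>0.$$

Suppose $1\le i$ and $i+1<D/2$. The curve

$$\{(s,r,r'):\ r^2=1-\kappa_0s^2,\ \ r'^2=1-\kappa_is^2\}$$

is irreducible. Indeed $\kappa_0\ne\kappa_i$, so the two square roots have disjoint branch points and their signs can be changed independently.

The map $(s,r,r')\mapsto([c_0(s,r)],[c_i(s,r')])$ sends this curve into one irreducible component of $\bar Z$. It sends $(0,1,1)$ to $(H_0,H_i)$ and $(0,1,-1)$ to $(H_0,H_{i+1})$. By the uniqueness in Step 1, all points $(H_0,H_i)$ with $i\ge1$ lie on the same component. ∎

### A.3 Feasible branching

*Proof of Lemma 6.3.* Let $s_1<\dots<s_m$ be the coordinates of the means along their line. For $i<j$, the sum $s_i+s_j$ depends only on $i+j$. By (3), knowing the field of $\xi\wedge\zeta$ is equivalent to knowing

$$T_h(\xi,\zeta)=\sum_{i+j=h}(s_j-s_i)\,w_iw_j\,\xi_i\zeta_j,\qquad3\le h\le2m-1,$$

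where the sum runs over ordered pairs.

*Step 1 (the starting pair).* For almost every $(a^0,b^0)$, all $m_0$ weights are positive, and we can write $a^0\wedge b^0=\xi^0\wedge\zeta^0$ with $\xi^0,\zeta^0\in\mathbb R^{m_0}$ satisfying

$$\xi^0_1=1,\qquad\xi^0_{m_0}=\zeta^0_1=0,\qquad\xi^0_{m_0-1}\zeta^0_{m_0}\ne0 .$$

We may also assume that $(T_3,\dots,T_{2m_0-1})$ has invertible Jacobian in the $2m_0-3$ free coordinates. This follows from Theorem 5.1 if $m_0\ge4$, and from injectivity of $\mathcal W$ otherwise.

*Step 2 (one scaling for each chain).* Chains from $(m_0-1,m_0)$ to $(m-1,m)$ are ballot sequences, so there are $C_{m-m_0}$ of them. Fix one, and let $(i_\ell,j_\ell)$ be its position after $\ell$ steps.

Set $A_i=0$ for $i<m_0$ and $B_j=0$ for $j\le m_0$. If step $\ell$ raises the first index to $i$, set $A_i=A_{i-1}+\ell$. If it raises the second index to $j$, set $B_j=B_{j-1}+\ell$. With $\xi_1=1$ and $\zeta_1=0$, define

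$$\xi^\epsilon_i=\epsilon^{A_i}\xi_i\ \ (i<m),\qquad\xi^\epsilon_m=0,\qquad\zeta^\epsilon_j=\epsilon^{B_j}\zeta_j .$$

There are $2m-3$ free variables.

Suppose $i+j=2m_0-1+\ell$ with $\ell\ge1$. Then $A_i+B_j$ is a sum of at least $\ell$ distinct positive integers. It is thus at least $\ell(\ell+1)/2$, with equality only for $(i,j)=(i_\ell,j_\ell)$.

Divide $T_{2m_0-1+\ell}(\xi^\epsilon,\zeta^\epsilon)$ by $\epsilon^{\ell(\ell+1)/2}$, and leave the first $2m_0-3$ coordinates unscaled. The resulting map $\Psi_\epsilon:\mathbb R^{2m-3}\to\mathbb R^{2m-3}$ is polynomial in $\epsilon$. The first $2m_0-3$ coordinates of $\Psi_0$ are those of Step 1. The others are positive multiples of $\xi_{i_\ell}\zeta_{j_\ell}$, and each introduces exactly one new variable.

*Step 3 (a common field).* Let $y$ have first $2m_0-3$ coordinates $T_h(\xi^0,\zeta^0)$, and all other coordinates equal to the sign of $\xi^0_{m_0-1}\zeta^0_{m_0}$. Solving successively gives a solution of $\Psi_0=y$ that extends the free coordinates of Step 1 and has invertible Jacobian. Every new $\xi_i$ is nonzero, and every new $\zeta_j$ has the sign of $\zeta^0_{m_0}$. The implicit function theorem continues it to a solution of $\Psi_\epsilon=y$ for small $\epsilon>0$.

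Neither $y$ nor the scaling of the $T_h$ depends on the chain. The bivectors $c=\xi^\epsilon\wedge\zeta^\epsilon$ obtained from all chains therefore have the same field. They are distinct for small $\epsilon$, because $c_{im}/c_{1m}=\xi^\epsilon_i$ has exact order $\epsilon^{A_i}$ for $m_0\le i<m$, and these exponents determine the chain.

*Step 4 (probability vectors).* Suppose $\alpha\xi^0+\beta\zeta^0$ has $m_0$ positive entries. We claim that $\alpha\xi^\epsilon+\beta\zeta^\epsilon$ has $m$ positive entries for small $\epsilon$. For $j\le m_0$ this follows by continuity. For $j>m_0$, we have $\beta\zeta^\epsilon_j>0$ because $\beta\zeta^0_{m_0}>0$. This term dominates, since $\xi^\epsilon_m=0$ and $B_j<A_j$ for $m_0<j<m$. The last inequality holds because the $r$th increase of the first index follows the $r$th increase of the second.

Choose $\eta>0$ such that $a^1=a^0+\eta(a^0-b^0)$ is positive. Apply the claim to $a^1$ and $b^0$, and normalize. This gives strictly positive probability vectors $\hat a\to a^1$ and $b\to b^0$, with $\hat a\wedge b=\lambda_\epsilon c$ and $\lambda_\epsilon\to1+\eta$. For small $\epsilon$,

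$$a=b+(\hat a-b)/\lambda_\epsilon$$

is a strictly positive probability vector with $a\wedge b=c$, and $a\to a^0$. By Lemma 3.2, the common field has at least $C_{m-m_0}$ explanations.

*Step 5 (an open set).* Fix a small $\epsilon$. At an interior pair with $a\ne b$, the differential of $(a,b)\mapsto a\wedge b$ on $\Delta^2$ has kernel spanned by $(a-b,a-b)$. Its rank is therefore $2m-3$. Together with the invertible Jacobians of Step 3, this shows that $(a,b)\mapsto(T_h(a,b))_h$ is a submersion at each constructed pair.

Choose small neighborhoods of these pairs whose sets of mismatches are disjoint. Their images contain a common neighborhood of the shared field. Every pair sufficiently close to one of the constructed pairs thus has a field with at least $C_{m-m_0}$ explanations. ∎
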